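\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{example}[lemma]{Example}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{Equilibrium Fee Tiers for Constant Product Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which fees are charged, and how much liquidity each fee attracts, when small liquidity providers can move freely and open constant product pools with any fee.
We use the model of Fritsch and Wattenhofer, in which trades are routed optimally through balanced pools without transaction costs.
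For every trade size distribution with finite mean and every amount of total liquidity, we prove that there is exactly one equilibrium.
All Nash equilibria of the fee game between finitely many pools, pure or mixed, converge to it as the share of the largest pool tends to zero.
Given the return on liquidity, the equilibrium solves a linear complementarity problem, and its lowest fee does not depend on the trade sizes.
With $k$ trade sizes it has at most $k$ fee tiers, which we compute explicitly.
We also relate fee revenue to the trade size distribution up to universal constants, and find that its scaling with liquidity changes at tail exponent two.
\end{abstract}

\section{Introduction}
A pair of tokens is usually traded in several constant function market maker (CFMM) pools at once.
The pools charge different fees, aggregators split trades among them, and anyone can open another pool.
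Which fees survive in such a market? And how does liquidity divide itself among them?

Fritsch and Wattenhofer \cite{fw} introduced a game to study these questions.
For constant product pools and a single trade size, they showed that a pure Nash equilibrium exists and that fees do not fall to zero.
They also observed numerically that small pools earn higher returns than large ones, so that a small group of providers can gain by leaving to open its own pool.
This raises the question of what a market looks like once no such move is profitable.

We answer this question for balanced constant product pools and every trade size distribution with finite mean.
Call an allocation of liquidity to fees a \emph{liquidity equilibrium} if no infinitesimal provider can gain by moving to another fee, whether or not a pool with that fee exists yet.
Our main result, Theorem \ref{thm:main}, is that there is exactly one liquidity equilibrium for each amount of total liquidity.
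Moreover, it is the limit of all Nash equilibria of the finite game, including mixed and asymmetric ones, as the pools become small.
The distribution need not have a density or any particular shape, and its variance may be infinite.

Although all providers are identical, the equilibrium can have many fees.
Cheap pools take part in every trade, while expensive pools wait for large trades.
If $\rho$ is the return per trade on a unit of liquidity, then a pool with fee $s$ takes part in a trade with probability exactly
\[
    \rho\,\frac{(1-s)(2-s)}{s^2}.
\]
For small $\rho$, the lowest fee is therefore about $\sqrt{2\rho}$, whatever the trade sizes are.
For $k$ trade sizes, such as a sample of past trades, there are at most $k$ fee tiers, and for given $\rho$ they can be computed in $O(k^2)$ steps.

We also find how quickly competition erodes fee revenue as the total liquidity $A$ grows.
If the probability of a trade larger than $t$ is $O(t^{-2})$, the revenue per trade is of order $1/A$.
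If this probability is of order $t^{-\alpha}$ with $1<\alpha<2$, the revenue is of order $A^{1-\alpha}$.
Replacing the distribution by its mean can thus underestimate revenue by an arbitrarily large factor.
Finally, we extend uniqueness to free entry with a class of fee-dependent costs that model arbitrage losses.
For bounded trade sizes, we show that smooth, strictly curved trade functions all lead to the same rescaled fees as $A\to\infty$.

The main difficulty is that the return at one fee depends nonlinearly on the liquidity at all other fees.
We show that the equilibrium conditions become linear when each fee is matched with a quantile of the trade size, and that the resulting linear problem is strictly monotone.
This gives one equilibrium for each return $\rho$.
A second argument, which uses the exact form of the constant product function, shows that different returns require different amounts of liquidity.

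\section{Related Work}
The closest work is \cite{fw}, from which we take the model.
Its existence theorem covers one trade size. Distributions are treated there by an approximation, and the movement of liquidity by numerical examples.
Liquidity is mobile in \cite{fkw}, which studies two pools with the same trading fee.
More recently, \cite{bhs} derived approximate Nash equilibria in dynamic fees for pools of fixed depth, with order flow given by intensity functions.

Several papers determine equilibrium liquidity for one pool and then optimize its fee \cite{hrs,mp,cbmn}.
In \cite{mp}, the fee that minimizes trading costs grows with volatility and with the square root of trade size relative to volume. We find a similar scaling for the lowest competitive fee.
Lehar, Parlour and Zoican \cite{lpz} study how providers choose between a given low fee and a given high fee in the presence of gas costs.
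The trade-off between a higher fee and a lower execution probability already appears in their work.
In our setting, the number of tiers and their fees are outcomes of the competition.
We are not aware of an earlier uniqueness theorem or characterization for this problem.

That uncertain demand can make identical sellers post different prices is a classical idea \cite{prescott,eden,dana}.
In the competitive versions of these models, a unit of capacity is either sold or not, and each price is determined by its probability of sale.
A pool instead keeps selling as the price moves, which couples the conditions at different fees.
In this respect the game resembles price competition with congestion \cite{ao}.

Our proofs use some standard ideas.
One step of Lemma \ref{lem:linear} is the equivalence of two descriptions of the increasing convex order \cite{ss}, and the resulting problem resembles ironing \cite{myerson}.
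The passage from finite games to a continuum follows a familiar pattern, see e.g.\ \cite{green}.

\section{Model}
We consider pools for one pair of tokens.
As in \cite{fw}, the pools are \emph{balanced} before each trade, trades are uninformed, and there are no blockchain transaction costs.
We choose units such that pool $i$ holds $A_i>0$ of each token, and call $A_i$ its \emph{liquidity}.
With fee $s_i\in[0,1]$, it pays
\[
    r_i(x)=A_i-\frac{A_i^2}{A_i+(1-s_i)x}
\]
target tokens for $x$ source tokens.

The trade size is a random variable $T$. Throughout, we assume
\[
    T>0\quad\text{and}\quad \E T<\infty .
\]
The trader chooses $x_1,\ldots,x_n\geq 0$ with sum $T$ to maximize $\sum_i r_i(x_i)$.
If all fees equal $1$, every split is optimal, and we split in proportion to liquidity.
In the \emph{optimal fee game}, the pools choose their fees simultaneously before $T$ is drawn, and pool $i$ receives $u_i=s_i\,\E x_i$.

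It is convenient to describe a fee $s$ by its \emph{level} $z=1/\sqrt{1-s}$, so that $s(z)=1-z^{-2}$.
An \emph{allocation} is a finite nonzero measure $\nu$ on $[1,\infty)$ which records the liquidity at each level.
Its total mass is denoted by $A$.
For instance, $n$ pools with fees below $1$ form the allocation $\sum_i A_i\delta_{z_i}$.

\section{Optimal Trade}
We will return to the following example once the general solution is available.

\begin{example}\label{ex}
The total liquidity is $A=14{,}000{,}000$. A trade has size $1{,}000$ with probability $35/36$ and size $28{,}000$ with probability $1/36$.
\end{example}

In an optimal trade, all pools that are used end at the same marginal rate, and no unused pool offers a better one.
Writing this rate as $1/\mu^2$ and solving $r_i'(x_i)=1/\mu^2$ gives
\[
    x_i=A_iz_i(\mu-z_i)_+ .
\]
This is the formula of \cite{fw} with the constraints $x_i\geq0$ retained.
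For an allocation $\nu$, define its \emph{depth} $m$ by $dm=z\,d\nu$. The amount that the market absorbs up to $\mu$ is
\begin{equation}\label{eq:Q}
    Q(\mu)=\int(\mu-z)_+\,dm(z).
\end{equation}
The function $Q$ is convex, and we write $Q'(\mu)=m([1,\mu])$ for its right derivative.
It vanishes up to $\min\supp m$ and then increases strictly to infinity.
So the trade ends at the unique level $X$ with $Q(X)=T$. Since $Q$ grows at least linearly, $\E X<\infty$.

Let $G(z)=\E(X-z)_+$. A unit of liquidity at level $z$ earns the expected \emph{return}
\begin{equation}\label{eq:R}
    R(z)=s(z)\,z\,G(z)=\frac{G(z)}{\varphi(z)},
    \qquad
    \varphi(z)=\frac{z}{z^2-1}=\frac12\Big(\frac1{z-1}+\frac1{z+1}\Big).
\end{equation}
We add a subscript $\nu$ when the allocation varies. We will also use the identities
\begin{equation}\label{eq:chi}
    z\varphi(z)=\frac1{s},\qquad
    \chi(z):=-\varphi'(z)=\frac{z^2+1}{(z^2-1)^2}=\frac{(1-s)(2-s)}{s^2},
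\end{equation}
where $s=s(z)$.

\section{Liquidity Equilibrium}
An infinitesimal provider does not affect $X$. It earns $R(z)$ at level $z$, whether it joins a pool there or opens a new one.

\begin{definition}[Liquidity Equilibrium]\label{def:eq}
An allocation $\nu$ is a \emph{liquidity equilibrium} with return $\rho$ if $R_\nu\leq\rho$ everywhere and $R_\nu=\rho$ on $\supp\nu$.
\end{definition}

Since $X>1$, the return of an equilibrium is positive. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider constant product pools and any trade size $T>0$ with finite mean.
\begin{enumerate}
\item[(a)] For every $A>0$, there is exactly one liquidity equilibrium $\nu_A$ with total liquidity $A$.
\item[(b)] Its return $\rho(A)$ is a strictly decreasing bijection of $(0,\infty)$ onto itself.
\item[(c)] Every optimal fee game has a mixed Nash equilibrium. Take any sequence of games with $\sum_iA_i=A$ and $\max_iA_i\to0$, and any mixed Nash equilibrium of each. Then the random allocations $\sum_iA_i\delta_{z_i}$ converge weakly in probability to $\nu_A$, and the total expected fees converge to $\rho(A)A$.
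\end{enumerate}
\end{theorem}

In this section we solve the problem for a given return and then compare different returns. Section \ref{sec:game} completes the proof.

By \eqref{eq:R}, the equilibrium condition says that $G\leq\rho\varphi$, with equality on the support.
We treat more general upper bounds, as they will be useful later.
Call a $C^3$ function $\psi:(1,\infty)\to(0,\infty)$ \emph{admissible} if
\[
    \psi'<0,\qquad \psi''>0,\qquad \psi'''<0,\qquad \psi(1+)=\infty,\qquad \psi(\infty)=0 ,
\]
and put $\psi(1)=\infty$.
A nonzero locally finite measure $m$ on $[1,\infty)$ defines $Q$, $X$ and $G$ as above.
We call it a \emph{$\psi$-equilibrium} if $G\leq\psi$, with equality on $\supp m$.

For admissible $\psi$, the function $-\psi'$ decreases from $\infty$ to $0$.
Define $\zeta(\pi)$ by $-\psi'(\zeta(\pi))=\pi$, and let $z_*=\zeta(1)$.
Then $w=\psi''$ is a probability density on $[z_*,\infty)$. A random variable $Z$ with this density satisfies
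\[
    \Prob(Z>y)=-\psi'(y),\qquad \E(Z-y)_+=\psi(y)\qquad(y\geq z_*).
\]
Let $q>0$ be a nondecreasing function on $(z_*,\infty)$ such that $q(Z)$ has the distribution of $T$. From now on we take $T=q(Z)$. Define
\begin{equation}\label{eq:D}
    D(y)=\int_y^\infty\big(Q(z)-q(z)\big)w(z)\,dz\qquad(y\geq z_*).
\end{equation}
Unlike $G$, the function $D$ is affine in $m$, because $q$ and $w$ do not depend on $m$.
We say that a function on $[z_*,\infty)$ is \emph{complementary} to $m$ if it is nonnegative and vanishes on $\supp m$.

\begin{lemma}\label{lem:linear}
Let $\psi$ be admissible. Then $m$ is a $\psi$-equilibrium if and only if $\supp m\subseteq[z_*,\infty)$ and $D$ is complementary to $m$.
In this case $\min\supp m=z_*$, $\int\psi\,dm=\E T$, and
\begin{equation}\label{eq:touch}
    \Prob(X>y)=-\psi'(y)\qquad\text{for all }y\in\supp m .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $m$ is a $\psi$-equilibrium and $y\in\supp m$. Then $y>1$, and $\psi-G$ has a minimum at $y$.
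Its one-sided derivatives give $\Prob(X\geq y)\leq-\psi'(y)\leq\Prob(X>y)$, which proves \eqref{eq:touch}.
At the lowest support point this probability is $1$, so that point is $z_*$. Moreover,
\[
    \E Q(Z)=\int\psi\,dm=\int G\,dm=\E Q(X)=\E T .
\]
Suppose instead that $\supp m\subseteq[z_*,\infty)$ and $D$ is complementary. Then $D$ vanishes at $y_0=\min\supp m$, so $\E Q(Z)<\infty$.
Also $0\leq D(z_*)=-\int_{z_*}^{y_0}qw$, so $y_0=z_*$.
In both directions we may therefore assume $\min\supp m=z_*$ and $\E Q(Z)<\infty$.

For $y\geq z_*$, let $\eta(y)=\Prob(Z>y)-\Prob(X>y)$ and
\begin{align*}
    F(y)&=\psi(y)-G(y)=\int_y^\infty\eta,\\
    B(y)&=\E\big(Q(Z)-Q(y)\big)_+-\E\big(T-Q(y)\big)_+=\int_y^\infty Q'\eta .
\end{align*}
Both integrals converge absolutely.
If $F(z_*)=0$, then on $[1,z_*]$ the function $G$ is the tangent to $\psi$ at $z_*$, and hence lies below $\psi$.
So $m$ is a $\psi$-equilibrium if and only if $F$ is complementary.

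We first compare $F$ and $B$. By Fubini's theorem,
\[
    B(y)=Q'(y)F(y)+\int_{(y,\infty)}F\,dm,\qquad
    F(y)=\frac{B(y)}{Q'(y)}+\int_{(y,\infty)}B\,d\Big(\frac1{Q'}\Big),
\]
where the second identity requires $Q'(y)>0$.
This can fail only at $y=z_*$, and then $z_*$ is a limit of larger support points.
The measure $d(1/Q')$ is carried by $\supp m$, and $F$ is continuous.
Hence $F$ is complementary if and only if $B$ is.

Next we compare $B$ and $D$. We have
\begin{equation}\label{eq:DB}
    D(y)-B(y)=\E\big(T-Q(y)\big)_+-\E\big[T-Q(y);\,Z>y\big]\geq0 .
\end{equation}
Let $B$ be complementary. Then $D\geq0$.
For $y\in\supp m$, the events $\{T>Q(y)\}=\{X>y\}$ and $\{Z>y\}$ have the same probability by \eqref{eq:touch}.
Both are upper tails of $Z$, so they agree almost surely, and \eqref{eq:DB} gives $D(y)=B(y)=0$.

Conversely, let $D$ be complementary.
For any $y$, the event $\{T>Q(y)\}$ agrees almost surely with $\{Z>y'\}$ for some $y'\in[z_*,\infty]$. From $D(y')\geq0$, where $D(\infty)=0$, we get
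\[
    \E\big(T-Q(y)\big)_+\leq\E\big[Q(Z)-Q(y);\,Z>y'\big]\leq\E\big(Q(Z)-Q(y)\big)_+ .
\]
So $0\leq B\leq D$, and $B$ is complementary.
\end{proof}

We now solve the linear problem. The decisive property is that $w$ is strictly decreasing.

\begin{lemma}\label{lem:unique}
For every admissible $\psi$, there is exactly one $\psi$-equilibrium.
Its function $Q$ is the pointwise limit of the corresponding functions for the trade sizes $T_n=\min\{n,\lceil nT\rceil/n\}$.
\end{lemma}

\begin{proof}
\emph{Uniqueness.}
Let $m_1,m_2$ be $\psi$-equilibria, and put $\Delta=Q_1-Q_2$ and $H=D_1-D_2$. Then $H(y)=\int_y^\infty\Delta w$ and $\Delta(z_*)=0$.
By complementarity,
\[
    H\,d(m_1-m_2)=-D_2\,dm_1-D_1\,dm_2\leq0 .
\]
Integrating over $[z_*,y]$ and integrating by parts twice yields
\[
    0\geq H(y)\Delta'(y)+\int_{z_*}^y\Delta\Delta'w
    =H(y)\Delta'(y)+\tfrac12\Delta(y)^2w(y)+\tfrac12\int_{z_*}^y\Delta^2|w'| .
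\]
Suppose $\Delta\not\equiv0$. Then there is an $\varepsilon>0$ with $H(y)\Delta'(y)\leq-\varepsilon$ for all large $y$.
The continuous function $H$ thus eventually has a constant sign, say positive.
Since $H(y)\to0$, it follows that $\Delta'(y)\to-\infty$.
So $\Delta$ is eventually negative, and then so is $H$. This is a contradiction.

\emph{Finitely many trade sizes.}
Let $T$ take the values $t_1<\ldots<t_k$, and put
\[
    \pi_j=\Prob(T\geq t_j),\qquad e_j=\E[T;\,T\geq t_j],\qquad \zeta_j=\zeta(\pi_j),
\]
with $\pi_{k+1}=e_{k+1}=0$ and $\zeta_{k+1}=\infty$. Then $q=t_j$ on $(\zeta_j,\zeta_{j+1})$.
We look for a measure with masses $m=(m_1,\ldots,m_k)$ at $\zeta_1,\ldots,\zeta_k$. For such a measure,
\begin{equation}\label{eq:K}
    D(\zeta_j)=(Km-e)_j,\qquad
    K_{jl}=\psi(\max\{\zeta_j,\zeta_l\})+\pi_j(\zeta_j-\zeta_l)_+ .
\end{equation}
For any nonzero $m\in\mathbb R^k$, with $Q$ defined by \eqref{eq:Q},
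\[
    m^{\top}Km=\int_{z_*}^\infty QQ'w\geq\tfrac12\int_{z_*}^\infty Q^2|w'|>0 .
\]
For a positive definite matrix $K$, symmetric or not, the linear complementarity problem
\begin{equation}\label{eq:LCP}
    m\geq0,\qquad Km-e\geq0,\qquad m^\top(Km-e)=0 \tag{LCP}
\end{equation}
has a unique solution \cite[Theorem 3.1.6]{cps}. It is nonzero because $e_1>0$.
On $(\zeta_j,\zeta_{j+1})$, the derivative $D'=(t_j-Q)w$ can change sign only from positive to negative.
As $D\geq0$ at both ends, $D\geq0$ on the whole interval. By Lemma \ref{lem:linear}, $m$ is a $\psi$-equilibrium.

\emph{General trade sizes.}
Let $m_n$ be the $\psi$-equilibrium for $T_n=q_n(Z)$. We have $q_n\leq q+1$ and $q_n\to q$ in $L^1(w)$.
The measures $\psi\,dm_n$ have mass $\E T_n\to\E T$.
They are tight: if $y'$ is the first support point of $m_n$ in $[y,\infty)$, then
\[
    \int_{[y,\infty)}\psi\,dm_n\leq\int_{y'}^\infty Q_nw=\int_{y'}^\infty q_nw\leq\int_y^\infty(q+1)w .
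\]
So any subsequence has a further subsequence converging weakly to a measure $\psi\,dm$ of mass $\E T$.
Along it, $Q_n\to Q$ pointwise and $\int Q_nw\to\int\psi\,dm=\int Qw$.
By Scheff\'e's lemma, $Q_n\to Q$ in $L^1(w)$, and hence $D_n\to D$ uniformly.
It follows that $D\geq0$ and $\int D\psi\,dm=0$.
Since $D$ is continuous, $m$ is a $\psi$-equilibrium. By uniqueness, the whole sequence converges.
\end{proof}

Take $\psi=\rho\varphi$. Since $z\psi(z)\geq\rho$ and $\int\psi\,dm=\E T$, the measure $d\nu=dm/z$ is finite.
So there is exactly one liquidity equilibrium for each return $\rho>0$. We denote its function $Q$ by $Q_\rho$.
It remains possible at this point that two returns lead to the same total liquidity. The next lemma excludes this.

\begin{lemma}\label{lem:mono}
If $\rho_1>\rho_2$, then $Q_{\rho_1}\leq Q_{\rho_2}$ everywhere, and the equilibrium with return $\rho_1$ has strictly less total liquidity.
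\end{lemma}

\begin{proof}
By \eqref{eq:Q}, the total liquidity is $2\int_1^\infty Q(\mu)\mu^{-3}d\mu$.
The lowest level $z_*$ increases strictly with $\rho$, so $Q_{\rho_1}\neq Q_{\rho_2}$. Hence the second claim follows from the first.
By Lemma \ref{lem:unique}, it suffices to prove the first claim for finitely many trade sizes.

In \eqref{eq:LCP}, the matrix $K$ depends smoothly on $\rho$, and $e$ is constant.
The solution $m$ is locally bounded, since $m^\top Km=e^\top m$.
Solutions $m,\tilde m$ for $K,\tilde K$ satisfy $(m-\tilde m)^\top(Km-\tilde K\tilde m)\leq0$, so by positive definiteness $m$ is locally Lipschitz in $\rho$.
Fix a value of $\rho$ at which $m$ is differentiable, and let a dot denote $\rho\,\frac{d}{d\rho}$.
Call $\zeta_j$ a \emph{tier} if $m_j>0$. If $m_j=0$, then $\dot m_j=0$ as well, because $m_j$ is at a minimum.

From $\rho\chi(\zeta(\pi))=\pi$ we obtain $\dot\zeta=v(\zeta)$, where $v=\chi/\varphi''>0$.
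Thus, for $z\notin\{\zeta_1,\ldots,\zeta_k\}$,
\[
    h(z):=-\dot Q(z)=\sum_{j:\,\zeta_j<z}\big(m_jv(\zeta_j)-\dot m_j(z-\zeta_j)\big).
\]
The function $h$ vanishes below the first tier, is affine between tiers, and jumps by $m_jv(\zeta_j)$ at $\zeta_j$.
We show that $h\geq0$. Integrating over $\rho$ then proves the lemma.

Let $a<b$ be consecutive tiers, where $b=\infty$ if $a$ is the last one, and let $M$ be the slope of $Q$ on $(a,b)$.
Write $a=\zeta_j$ and $b=\zeta_l$.
For all nearby returns we still have $D(\zeta_j)=D(\zeta_l)=0$, which means $\int_{\pi_l}^{\pi_j}Q(\zeta(\pi))\,d\pi=e_j-e_l$.
Differentiating and changing back to the variable $z$ gives
\begin{equation}\label{eq:mean}
    \int_a^bh\varphi''=M\int_a^bv\varphi''=M\big(\varphi(a)-\varphi(b)\big).
\end{equation}
We prove by induction over the tiers that
\begin{equation}\label{eq:inv}
    0\leq h(a+)\leq2Mv(a).
\end{equation}
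At the first tier, $h(a+)=Mv(a)$.

Assume \eqref{eq:inv} and $b<\infty$.
Let $\alpha_1=\frac1{a-1}$, $\alpha_2=\frac1{a+1}$, $\beta_1=\frac1{b-1}$ and $\beta_2=\frac1{b+1}$.
We write $\langle\cdot\rangle$ for the average over the two indices, e.g.\ $\langle\alpha\beta\rangle=\frac12(\alpha_1\beta_1+\alpha_2\beta_2)$.
By \eqref{eq:R},
\[
    2v(a)=\frac{\langle\alpha^2\rangle}{\langle\alpha^3\rangle},\qquad
    2v(b)=\frac{\langle\beta^2\rangle}{\langle\beta^3\rangle},\qquad
    \varphi(a)-\varphi(b)=(b-a)\langle\alpha\beta\rangle,
\]
\[
    \int_a^b(b-z)\varphi''\,dz=(b-a)^2\langle\alpha^2\beta\rangle,\qquad
    \int_a^b(z-a)\varphi''\,dz=(b-a)^2\langle\alpha\beta^2\rangle .
\]
Since $h$ is affine on $(a,b)$, equation \eqref{eq:mean} becomes
\begin{equation}\label{eq:step}
    h(a+)\langle\alpha^2\beta\rangle+h(b-)\langle\alpha\beta^2\rangle=M\langle\alpha\beta\rangle .
\end{equation}
We have $\alpha_1>\alpha_2$, $\beta_1>\beta_2$ and $\alpha_1\beta_2>\alpha_2\beta_1$. Therefore
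\begin{align*}
    \langle\alpha^3\rangle\langle\alpha\beta\rangle-\langle\alpha^2\rangle\langle\alpha^2\beta\rangle
    &=\tfrac14\alpha_1\alpha_2(\alpha_1-\alpha_2)(\alpha_1\beta_2-\alpha_2\beta_1)>0,\\
    \langle\beta^2\rangle\langle\alpha\beta^2\rangle-\langle\beta^3\rangle\langle\alpha\beta\rangle
    &=\tfrac14\beta_1\beta_2(\beta_1-\beta_2)(\alpha_1\beta_2-\alpha_2\beta_1)>0 .
\end{align*}
In other words, $2v(a)\langle\alpha^2\beta\rangle\leq\langle\alpha\beta\rangle\leq2v(b)\langle\alpha\beta^2\rangle$.
Together with \eqref{eq:inv} and \eqref{eq:step}, this gives $0\leq h(b-)\leq2Mv(b)$. In particular, $h\geq0$ on $(a,b)$.
If $M'>M$ is the next slope, then $h(b+)=h(b-)+(M'-M)v(b)$ lies in $[0,2M'v(b)]$. This completes the induction.

After the last tier $a$, the slope $h'$ is constant, and \eqref{eq:mean} reads $h(a+)\chi(a)+h'\varphi(a)=M\varphi(a)$.
By \eqref{eq:inv} and the Cauchy--Schwarz inequality,
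\[
    h(a+)\chi(a)\leq M\frac{\langle\alpha^2\rangle^2}{\langle\alpha^3\rangle}\leq M\langle\alpha\rangle=M\varphi(a).
\]
Hence $h'\geq0$, and $h\geq0$ on $(a,\infty)$ too.
\end{proof}

\section{Optimal Fee Game}\label{sec:game}
We now return to finitely many pools, each of which takes its own effect on the trade into account.
The utilities are discontinuous when all fees equal $1$, so the existence of mixed equilibria needs a short argument.

\begin{lemma}\label{lem:mixed}
Every optimal fee game has a mixed Nash equilibrium.
\end{lemma}

\begin{proof}
By Reny \cite[Proposition 5.1 and Corollary 5.2]{reny}, a game with compact Hausdorff strategy sets and bounded measurable utilities has a mixed equilibrium if
\begin{itemize}
    \item the sum of the utilities is upper semicontinuous, and
    \item at every mixed profile and for every $\varepsilon>0$, each player has a strategy that guarantees its current utility minus $\varepsilon$ against all nearby mixed strategies of the others.
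\end{itemize}
Away from the profile $(1,\ldots,1)$, the optimal split is unique and hence continuous in the fees. The utilities are continuous there by dominated convergence.
Their sum lies between $(\min_is_i)\E T$ and $\E T$, so it is continuous everywhere.

For the second condition, a pool moves any probability on the fee $1$ to the fee $1-\varepsilon'$.
If some rival charges less than $1$, the fee $1$ earned nothing. Otherwise the new fee attracts the entire trade.
So the change costs at most $\varepsilon'\E T$.
The new strategy has no atom at $1$. Its utility is therefore continuous in the rivals' fees, and hence in their mixed strategies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work with measures of mass $A$ on the compact space $[1,\infty]$.
Mass at $\infty$ stands for the fee $1$ and does not contribute to $Q$.
For $\nu=A\delta_\infty$ we set $X_\nu=\infty$, and for all other $\nu$ we set $R_\nu(\infty)=0$.
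If $\nu_n\to\nu$ weakly, then $Q_{\nu_n}\to Q_\nu$ pointwise, and so $X_{\nu_n}\to X_\nu$ for every value of $T$.

This has two consequences.
First, for $1<z<\infty$, the map $\nu\mapsto R_\nu(z)\in[0,\infty]$ is lower semicontinuous by Fatou's lemma.
Second, the total fees
\[
    \int R_\nu\,d\nu=\E\int\Big(z-\frac1z\Big)(X_\nu-z)_+\,d\nu(z)
\]
are continuous at every $\nu\neq A\delta_\infty$, because the inner integral is continuous there and at most $T$.

Take a sequence of equilibria as in (c), and let $\nu_n$ be their random allocations.
Pass to a subsequence along which the mean of $\nu_n$ converges weakly to some $\nu$.
The pools randomize independently, so for continuous $f$ the variance of $\int f\,d\nu_n$ is at most $\|f\|_\infty^2A\max_iA_i$.
Hence $\nu_n\to\nu$ in probability.

In the $n$-th game, let $W_n\leq\E T$ be the total expected fees. Some pool earns at most $W_n/A$ per unit of liquidity.
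If this pool deviates to a fixed level $z\in(1,\infty)$, the resulting allocations $\nu_n'$ still converge to $\nu$ in probability.
The deviation is not profitable, so
\[
    \liminf_n W_n/A\geq\liminf_n\E R_{\nu_n'}(z)\geq R_\nu(z).
\]
Thus $R_\nu(z)$ is finite and $\nu\neq A\delta_\infty$. By bounded convergence $W_n\to\int R_\nu\,d\nu$, and we conclude that
\[
    \int R_\nu\,d\nu\geq A\sup_zR_\nu(z).
\]
So $\nu$ is concentrated on the maximizers of $R_\nu$.
As the supremum is positive, $\nu$ has no mass at $\infty$. As $R_\nu$ is continuous on $[1,\infty)$, the measure $\nu$ is a liquidity equilibrium.

Applying this to $n$ equal pools, using Lemma \ref{lem:mixed}, shows that a liquidity equilibrium exists for every $A$.
By Lemmas \ref{lem:unique} and \ref{lem:mono}, there is exactly one for every $\rho$, and its total liquidity decreases strictly with $\rho$. This proves (a) and (b).
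Every subsequential limit above therefore equals $\nu_A$, which proves (c).
\end{proof}

\section{Equilibrium Fees}
We can now read off which fees are charged. We say that a fee is \emph{in use} if its level lies in the support of the equilibrium.

\begin{theorem}\label{thm:fees}
Consider the liquidity equilibrium with total liquidity $A$ and return $\rho$.
\begin{enumerate}
\item[(a)] If the fee $s$ is in use, a pool with this fee takes part in a trade with probability $\rho(1-s)(2-s)/s^2$.
\item[(b)] The lowest fee $s_*$ satisfies
\[
    \frac{s_*^2}{(1-s_*)(2-s_*)}=\rho
    \qquad\text{and}\qquad
    \frac{s_*}{(1-s_*)(2-s_*)}\geq\frac{\E T}{A}.
\]
The inequality is an equality if and only if only one fee is in use.
\item[(c)] If $T$ takes $k$ values, at most $k$ fees are in use. Given $\rho$, the equilibrium can be computed with $O(k^2)$ arithmetic operations and square roots.
\end{enumerate}
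\end{theorem}

\begin{proof}
Part (a) and the equation in (b) follow from \eqref{eq:touch} and \eqref{eq:chi}.
Furthermore,
\[
    \E T=\int\psi\,dm=\rho\int\frac{d\nu}{s}\leq\frac{\rho A}{s_*},
\]
with equality exactly if $\nu$ is a point mass. This gives the rest of (b).

For (c), the proof of Lemma \ref{lem:unique} shows that the tiers are among $\zeta_1,\ldots,\zeta_k$. By \eqref{eq:chi}, each of the corresponding fees solves a quadratic equation.
The first tier is $\zeta_1$, and $Q(\zeta_1)=0$.
Suppose that we know a tier $\zeta_j$ and the value $x=Q(\zeta_j)$. We claim that the slope of $Q$ after $\zeta_j$ is
\begin{equation}\label{eq:greedy}
    M=\min_{j<l\leq k+1}\;\frac{e_j-e_l-(\pi_j-\pi_l)x}{\psi(\zeta_j)-\psi(\zeta_l)-\pi_l(\zeta_l-\zeta_j)},
\end{equation}
where the denominator is $\psi(\zeta_j)$ for $l=k+1$.
We also claim that the largest minimizing index gives the next tier, with $k+1$ meaning that there is none.

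Indeed, $D(\zeta_j)=0\leq D(\zeta_l)$ and the convexity of $Q$ give
\[
    \int_{\zeta_j}^{\zeta_l}\big(x+M(z-\zeta_j)\big)w\,dz\leq\int_{\zeta_j}^{\zeta_l}Qw\leq e_j-e_l .
\]
This says that $M$ is at most the $l$-th ratio in \eqref{eq:greedy}.
Both inequalities are equalities at the next tier, or at $l=k+1$ if there is none. For larger $l$, the first one is strict.
This proves the claims. Each tier takes $O(k)$ operations, and its liquidity is the increase of the slope divided by $\zeta_j$.
\end{proof}

Part (b) shows that there is no race to the bottom even with arbitrarily many pools.
It also shows that the fee obtained by replacing $T$ with its mean is a lower bound for every fee in use.
If $A$ is given instead of $\rho$, Theorem \ref{thm:main}(b) lets us find $\rho$ by bisection.

Let us apply this to Example \ref{ex}, keeping only the leading order in $\varepsilon=z_*-1$.
We have $\psi(z)\approx\varepsilon^2/(z-1)$ and $\zeta_2-1\approx6\varepsilon$.
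Formula \eqref{eq:greedy} gives the first slope $\min\{1400,1750\}/\varepsilon$, then $Q(\zeta_2)\approx7000$, and then the second slope $3500/\varepsilon$.
From $A\approx3500/\varepsilon$ we get $\varepsilon\approx0.00025$, which leads to the following rounded values.

\begin{center}
\begin{tabular}{lccc}
 & fee & share of liquidity & share of volume\\ \hline
low tier & $0.05\%$ & $40\%$ & $80\%$\\
high tier & $0.30\%$ & $60\%$ & $20\%$
\end{tabular}
\end{center}

Using the mean trade size would instead predict a single fee of about $0.025\%$ and a quarter of the revenue.
For comparison, \cite{lpz} reports that high-fee Uniswap pools hold $58\%$ of liquidity and execute $21\%$ of volume.
Our example is constructed and is not a test against these data. It does show that such a pattern can arise from differences in trade size alone.

Without assumptions on the trade sizes, nothing more can be said about the shape of the equilibrium.
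Given an allocation whose lowest level $z_*$ exceeds $1$, take $\rho=1/\chi(z_*)$ and $T=Q(Z)$.
Then $\E T\leq\rho A/s(z_*)$ and $D\equiv0$, so Lemma \ref{lem:linear} yields the following.

\begin{observation}
Every allocation whose fees are bounded away from zero is the liquidity equilibrium for some trade size distribution with finite mean.
\end{observation}

\section{Trade Size Distribution}
Which feature of the trade sizes determines the total revenue $\rho A$?
Let $L(\pi)$ be the expected volume contributed by the largest fraction $\pi$ of the trades, i.e.\ the integral of the quantile function of $T$ over $[1-\pi,1]$. Define
\[
    \Lambda(\rho)=\sup_{0<\pi\leq1}L(\pi)\min\big\{1,\sqrt{\rho/\pi}\big\}.
\]

\begin{theorem}\label{thm:revenue}
For every trade size $T>0$ with finite mean, the liquidity equilibrium satisfies
\[
    \tfrac14\Lambda(\rho)\leq\rho A\leq5\Lambda(\rho).
\]
In particular, the following holds for a fixed distribution as $A\to\infty$.
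\begin{itemize}
\item If $\Prob(T>t)=O(t^{-2})$, then $\rho A=\Theta(A^{-1})$ and $s_*=\Theta(A^{-1})$.
\item If $\Prob(T>t)=\Theta(t^{-\alpha})$ with $1<\alpha<2$, then $\rho A=\Theta(A^{1-\alpha})$ and $s_*=\Theta(A^{-\alpha/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
For $y\geq z_*$, write $L_y=L(\rho\chi(y))=\int_y^\infty qw$, and let $\Lambda'=\sup_ys(y)L_y$.
With $\pi=\rho\chi(y)$ and $s=s(y)$ we have $s^2\pi=\rho(1-s)(2-s)$.
So $s\leq\sqrt{2\rho/\pi}$, and either $s\geq\frac12$ or $s^2\geq\frac34\rho/\pi$. Hence $\Lambda/2\leq\Lambda'\leq\sqrt2\Lambda$.
By Lemma \ref{lem:linear},
\begin{equation}\label{eq:L}
    L_y\leq\int_y^\infty Qw=\rho\int z\Big(\varphi(\max\{y,z\})+\chi(y)(y-z)_+\Big)d\nu(z),
\end{equation}
with equality for $y\in\supp\nu$.

Since $(y-1)\chi(y)\leq\varphi(y)$ and $z\varphi(z)=1/s(z)$, the last integrand is at most $2/s(y)$.
Thus $\Lambda'\leq2\rho A$, which gives the lower bound.

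For the upper bound, we split $\nu$ at $\sqrt2$ and use equality in \eqref{eq:L}.
If $y$ is the largest support point in $[1,\sqrt2]$, then
\[
    \rho\,\nu([1,\sqrt2])\leq L_y/\varphi(y)=y\,s(y)L_y\leq\sqrt2\Lambda'.
\]
If $y$ is the smallest support point in $[\sqrt2,\infty)$, then $s(y)\geq\frac12$ and
\[
    \rho\,\nu([\sqrt2,\infty))\leq L_y\leq2\Lambda'.
\]
If one of these points does not exist, the corresponding mass is zero. Altogether, $\rho A\leq(2+\sqrt2)\sqrt2\Lambda\leq5\Lambda$.

As $A\to\infty$, we have $\rho\leq\E T/A\to0$ and $s_*\sim\sqrt{2\rho}$.
In the first case, $L(\pi)=O(\sqrt\pi)$, so $\Lambda=\Theta(\sqrt\rho)$ and $\rho=\Theta(A^{-2})$.
In the second case, $L(\pi)=\Theta(\pi^{1-1/\alpha})$, so $\Lambda=\Theta(\rho^{1-1/\alpha})$ and $\rho=\Theta(A^{-\alpha})$.
\end{proof}

In the second case, the average fee per unit of volume, $\rho A/\E T$, exceeds the lowest fee by a factor of order $A^{1-\alpha/2}$.
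The cheapest pool then says little about what traders pay overall.

\section{Arbitrage Losses and Other Trade Functions}
So far the total liquidity was fixed.
Suppose instead that liquidity enters freely, and that keeping a unit at level $z$ costs $c(z)$ per trade.
A \emph{free entry equilibrium} is an allocation with $R\leq c$ everywhere and $R=c$ on its support.

\begin{theorem}
Let $c$ be a $C^3$ function on $[1,\infty)$ with $\inf c>0$, $c'\leq0$, $c''\geq0$ and $c'''\leq0$.
For constant product pools and every trade size $T>0$ with finite mean, there is exactly one free entry equilibrium.
Its lowest level solves $(c\varphi)'(z_*)=-1$, and so does not depend on the distribution of $T$.
\end{theorem}

\begin{proof}
The function $\psi=c\varphi$ is admissible by the product rule, so Lemmas \ref{lem:linear} and \ref{lem:unique} apply.
The measure $d\nu=dm/z$ is finite because $z\psi(z)\geq\inf c$.
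\end{proof}

This covers a standard approximation of arbitrage losses net of the fees that arbitrageurs pay.
For volatility $\sigma$, block rate $\lambda$, mean time $\tau$ between trades and an opportunity cost $c_0>0$, the formula of \cite{mmr} for small fees and fast blocks gives
\[
    c(z)=c_0+\frac{\sigma^2\tau/4}{1+(2\sqrt{2\lambda}/\sigma)\log z},
\]
whose derivatives have the required signs.
For the simpler constant cost $c=\sigma^2\tau/4$, the lowest fee is asymptotically $\sigma\sqrt{\tau/2}$ as $\sigma^2\tau\to0$, i.e.\ proportional to the volatility per trade.

Lastly, we consider other trade functions.
Let $r$ be a $C^2$ function on $[0,\infty)$ with $r(0)=0$, $r'(0)=1$, $r''<0$ and $r'(\infty)=0$, and let $\kappa=-r''(0)$.
Suppose that a pool with liquidity $A_i$ and fee $s_i$ pays $A_i\,r((1-s_i)x/A_i)$.
The constant product case is $r(x)=x/(1+x)$ with $\kappa=2$.
Liquidity equilibria are defined as in Definition \ref{def:eq}, using the resulting return function.

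\begin{theorem}
Let $T$ be bounded and let all pools use the same function $r$ as above. Then a liquidity equilibrium exists for every $A$.
For any choice of equilibria, the liquidity-weighted distribution of the rescaled fee $As/\kappa$ converges weakly as $A\to\infty$.
The limit depends only on the distribution of $T$, and not on $r$.
\end{theorem}

\begin{proof}
Describe fees by $f=-\log(1-s)$. Let $g(y)=(r')^{-1}(e^{-y})$ for $y\geq0$ and $g(y)=0$ for $y<0$.
Its right derivative $g'$ is continuous and positive on $[0,\infty)$, and $g'(0)=1/\kappa$.
If the trade ends at the marginal rate $e^{-P}$, then
\[
    \int e^fg(P-f)\,d\nu(f)=T\qquad\text{and}\qquad R(f)=(e^f-1)\,\E g(P-f).
\]
The optimal split is unique unless all fees are $1$.
The function $e^fg(P-f)$ is continuous, vanishes for $P\leq f$, and increases strictly to infinity in $P>f$.
These are the properties used in Section \ref{sec:game} to obtain a liquidity equilibrium as a limit of finite games, so one exists.

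Let $\bar t$ bound $T$, and let $\bar P$ be the value of $P$ for a trade of size $\bar t$.
In an equilibrium, the highest fee $\bar f$ in use is below $\bar P$.
From $A\,g(\bar P-\bar f)\leq\bar t$ we get $\bar P-\bar f=O(1/A)$.
The left derivative of $R$ at its maximizer $\bar f$ is nonnegative, so
\[
    (1-e^{-\bar f})\,\E g'(P-\bar f)\leq\E g(P-\bar f)\leq O(1/A)\,\E g'(P-\bar f).
\]
These expectations are positive since $R(\bar f)>0$. Hence $\bar f$ and $\bar P$ are $O(1/A)$.

The rescaled fees $y=Af/\kappa=As/\kappa+o(1)$ thus stay in a fixed compact interval.
Take a subsequence along which their distribution converges to a probability measure $m$.
Since $A\,g(\kappa y/A)\to y_+$ locally uniformly, $AP/\kappa$ converges to the solution $Y$ of $\int(Y-y)_+\,dm(y)=T$, and
\[
    \frac{A^2}{\kappa}R(\kappa y/A)\to y\,\E(Y-y)_+
\]
locally uniformly. So $m$ is supported on the maximizers of the right-hand side. Let $\theta>0$ be the maximum.
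After the shift $z=1+y$, the measure $m$ is the unique $\psi$-equilibrium for the admissible function $\psi(z)=\theta/(z-1)$.

It remains to see that $\theta$ is determined.
Multiplying all $y$ by $a>0$ and dividing all masses by $a$ turns the equilibrium for $\theta$ into the one for $a^2\theta$.
So only one value of $\theta$ gives total mass $1$, and all subsequential limits agree, for all $r$.
\end{proof}

\section{Conclusion}
For balanced constant product pools and small providers, the choice of fees and the allocation of liquidity have a single joint solution for every trade size distribution with finite mean.
It describes all Nash equilibria with many small pools asymptotically, and it can be computed directly from a sample of trades.
Fee tiers can arise in it without any difference between providers.

These results inherit the assumptions of the model.
Trade sizes do not react to fees, using another pool costs nothing, and all pools start each trade at the same price.
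The last assumption is least accurate for high-fee pools, whose prices arbitrageurs correct less often.
Letting these prices drift between trades, and finding a rate of convergence in Theorem \ref{thm:main}(c), are natural next steps.

\end{document}
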